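\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\cM}{\mathcal M}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Estimating the magnitudes of Lyapunov exponents from weakly stochastic data in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lyapunov exponents are usually extracted from a timeseries by first reconstructing the drift or its derivative. Without structural assumptions, this takes an amount of data exponential in the dimension $d$. We show that weak dynamical noise allows this step to be skipped. Consider a stochastic differential equation with unknown drift and unknown nondegenerate diffusion, both Gevrey smooth with constants polynomial in $d$. Suppose that the linearized equation and its rate of change obey bounds independent of $d$, that the noise level $\sigma>0$ is below a fixed negative power of $d$, and that the state is observed exactly at a polynomially fine rate. For any fixed accuracy and time horizon, we estimate the distribution of the absolute values of the exponents from a number of observations polynomial in $d$ and $\log(1/\sigma)$. The estimate is bracketed between the long-time value and the value at the chosen horizon. No sparsity, mixing or recurrence is required. If the mean divergence of the drift is known, the same holds for the sum of the positive exponents per coordinate. If either the noise or the knowledge of the divergence is removed, that sum requires exponentially many stationary snapshots in the worst case.
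\end{abstract}

\section{Introduction} \label{sec:intro}

Many physical systems follow a deterministic law while being weakly agitated by their surroundings. We model them by the It\^o stochastic differential equation (SDE)
\begin{equation} \label{eqn:sde}
dX_t = V(X_t)\,dt + \sigma\, G(X_t)\,dW_t, \qquad X_t\in\R^d .
\end{equation}
The drift $V$ and the $d\times d$ matrix $G$ are unknown, and $\sigma$ is the noise level. The data consist of \emph{snapshots}, which are pieces of trajectories recorded at intervals of $\Delta t$.

Das \cite{Das} estimates $V$ from snapshots by applying kernel regression to the high order finite differences of Stanton \cite{Stanton}. Two difficulties are pointed out there. The data requirement grows rapidly with $d$ unless the drift is sparse. Also, a reconstructed system may have instabilities that the true system lacks; see also \cite{BerryDas}. This article asks whether the instabilities of the true system can be measured when there is far too little data to reconstruct it.

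Instability is described by the derivative $J(t,s)$ of the stochastic flow from time $s$ to time $t$, taken along the trajectory. Let $s_1(J)\ge\dots\ge s_d(J)$ be the singular values of a matrix $J$. The numbers $t^{-1}\log s_i(J(t,0))$ are the Lyapunov exponents at horizon $t$. We record their magnitudes by
\begin{equation} \label{eqn:def:L}
\cL_t(J;u) := \frac1d\sum_{i=1}^d \Big( \frac{|\log s_i(J)|}{t} - u \Big)^+ , \qquad u\ge 0 .
\end{equation}
This function determines the distribution of the magnitudes, since minus its right derivative at $u$ is the fraction of them exceeding $u$.

Vectors carry the Euclidean norm, and matrices and multilinear maps carry the operator norm. We write $a=GG^\top$ and make the following assumption.

\begin{Assumption} \label{A:1}
There are numbers $B,R\ge2$ and a Borel set $\cX\subset\R^d$, forward invariant under $\dot x=V(x)$, such that
\begin{enumerate}[(i)]
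\item $\|DV\|\le B$ and $\|a\|\le B$ on $\R^d$;
\item $\|a^{-1}\|$, $\|D^2V[V,\cdot]\|$ and $\|Da[V]\|$ are at most $B$ on $\cX$;
\item $\|D^jV\|$ and $\|D^jG\|$ are at most $R^{j+1}(j!)^2$ on $\R^d$, for every $j\ge0$.
\end{enumerate}
\end{Assumption}

The reader may think of $\cX=\R^d$. The constant $B$ fixes the time scale of the linearized dynamics and is regarded as independent of $d$. The constant $R$ will enter our bounds polynomially, so it may grow like a power of $d$. Condition (iii) is Gevrey smoothness. It permits bump functions, so the drift in one region does not determine the drift in another. Since $G$ is unknown, $\sigma$ only has to be known up to a constant factor. For statements about ensembles we also use stationarity.

\begin{Assumption} \label{A:2}
The SDE \eqref{eqn:sde} has a stationary probability measure $\mu$ with $\mu(\R^d\setminus\cX)\le e^{-1/\sigma}$. The bound is read as $0$ if $\sigma=0$.
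\end{Assumption}

For $X_0\sim\mu$ define
\[
\Lambda_t(u):=\E\,\cL_t(J(t,0);u),\qquad
\cH_t:=\frac1{dt}\,\E\sum_i\log^+ s_i(J(t,0)),\qquad
\beta:=\frac1d\int \operatorname{div}V\,d\mu .
\]
By the subadditive ergodic theorem \cite{Arnold}, the exponents at horizon $t$ converge almost surely and in $L^1$ to the Lyapunov exponents $\lambda_1,\dots,\lambda_d$. The quantities $\Lambda_t(u)$ and $\cH_t$ converge to their infima over $t$, which are
\[
\Lambda_\infty(u)=\frac1d\,\E\sum_i(|\lambda_i|-u)^+,\qquad \cH_\infty=\frac1d\,\E\sum_i\lambda_i^+ .
\]
When Pesin's formula holds \cite{LY}, $\cH_\infty$ is the entropy per coordinate.

The classical estimators of Lyapunov exponents compare nearby passages of a trajectory \cite{Wolf,EKRC}. Eckmann and Ruelle \cite{ER} argued that this needs a sample size exponential in the dimension of the attractor. The statistical theory differentiates a nonparametric regression \cite{McCaffrey,SL} and inherits its dependence on dimension. Learned models have reproduced the spectra of large systems in experiments \cite{Pathak}. We know of no earlier technique which provably meets all of the following criteria.
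\begin{enumerate}[(i)]
\item It assumes no parametric form, sparsity or low dimensional attractor.
\item Its sample size and running time are polynomial in $d$ at any fixed accuracy.
\item It does not need the trajectory to return near a previous state.
\end{enumerate}

We give such a technique. Set
\[
\Theta := dR\log(1/\sigma).
\]
Suppose that $\sigma$ is positive and below a fixed negative power of $dR$, and that $\Delta t$ is below a fixed negative power of $\Theta$. Given a horizon $\tau$ and an accuracy $\epsilon$, we use $\Theta^{C}$ independent stationary snapshots, with $C=C(B,\tau,\epsilon)$, to produce a function $\hat\Lambda$ such that with high probability
\[
\Lambda_\infty(u)-\epsilon\ \le\ \hat\Lambda(u)\ \le\ \Lambda_\tau(u)+\epsilon\qquad\text{for all }u\ge0 .
\]
This is Theorem \ref{thm:2}. Theorem \ref{thm:1} is a version for one trajectory that does not even need stationarity. When $\beta$ is known we obtain the same bracket for $\cH$. The accuracy is per coordinate, so these results concern the bulk of the spectrum and do not detect a single positive exponent among $d$.

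Theorem \ref{thm:3} shows where this ends. In the same class, deciding between small and large $\cH$ takes $e^{cd}$ snapshots if $\beta$ is unknown. It also takes $e^{cd}$ snapshots if $\beta$ is known and $\sigma=0$. Thus a noise level as small as $e^{-d}$ changes the cost from exponential to polynomial.

The method rests on the following observation. The fluctuation of a weakly noisy path about a noiseless orbit is rough, and the orbit is smooth. A finite difference of very high order therefore removes the unknown orbit and keeps the fluctuation. The covariance of the fluctuation has a singularity on the diagonal, and this singularity determines a second order differential equation whose exponents are $\pm\lambda_i$. At any one time the coefficients of that equation can only be estimated with a very large variance. However, estimates from disjoint time windows are almost independent. We can therefore multiply them first and average afterwards, and the averaged quantities need not come from nearby states.

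Several of these ideas have a history. That a Gaussian Markov process is governed by a self-adjoint second order equation, which depends only on its bridges, belongs to the theory of reciprocal processes \cite{KFL}. Reading a commutator from the difference between two time orderings goes back to Feynman \cite{Feynman}. Estimating a spectrum through products of independent, very noisy matrices is the idea used by Kong and Valiant \cite{KV} for covariance matrices.

\paragraph{Outline} Section \ref{sec:technique} describes the algorithms, and Section \ref{sec:cnvrg} states and proves their guarantees. Section \ref{sec:examples} gives examples. Section \ref{sec:signs} proves the exponential lower bounds, and Section \ref{sec:conclus} lists what remains open.

\section{The technique} \label{sec:technique}

Fix a snapshot duration $T$ and an initial state $x\in\cX$. Let $x_t$ be the noiseless orbit of $x$. Put $A_t=DV(x_t)$ and $a_t=a(x_t)$, and let $M(t,s)$ be the propagator of $\dot v=A_tv$. Define
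\[
\Gamma(t,s):=\int_s^t M(t,r)\,a_r\,M(s,r)^\top dr,\qquad
\Gamma_{ij}(t):=\partial_t^i\partial_s^j\Gamma(t,s)\big|_{s=t}.
\]
We only use the four index pairs $ij\in\{10,11,20,21\}$. From them we form
\begin{equation} \label{eqn:PQ}
P:=\Gamma_{20}\Gamma_{10}^{-1},\qquad Q:=(P\,\Gamma_{11}-\Gamma_{21})\Gamma_{10}^{-1},\qquad
\cJ_t:=\begin{pmatrix}0&I\\ Q(t)&P(t)\end{pmatrix}.
\end{equation}
Let $\cU$ be the propagator of $\dot y=\cJ_ty$ from time $0$ to time $T$. It is related to $M$ as follows.

\begin{lemma} \label{lem:jacobi}
We have $\Gamma_{10}=a$ and $\|\cJ_t\|\le5B^4$, and the four matrices $\Gamma_{ij}$ are bounded in terms of $B$ alone. Moreover $\cU=\mathcal S_T\,\cM(T,0)\,\mathcal S_0^{-1}$, where
\[
\cM(t,s):=\begin{pmatrix}M(t,s)&\Gamma(t,s)\\0&M(t,s)^{-\top}\end{pmatrix},\qquad
\mathcal S_t:=\begin{pmatrix}I&0\\A_t&a_t\end{pmatrix},\qquad \|\mathcal S_t^{\pm1}\|\le3B^2 .
\]
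\end{lemma}

\begin{proof}
By variation of constants, $\cM$ is the propagator of the system $\dot v=Av+ap$, $\dot p=-A^\top p$. The matrix $\mathcal S_t$ sends $(v,p)$ to $(v,\dot v)$. Eliminating $p$ gives $\ddot v=P'\dot v+Q'v$, with
\[
P'=A+(\dot a-aA^\top)a^{-1},\qquad Q'=\dot A-(\dot a-aA^\top)a^{-1}A .
\]
In particular $\partial_t^2\Gamma=P'\partial_t\Gamma+Q'\Gamma$. On the diagonal we have $\Gamma=0$, $\partial_t\Gamma=a$, $\partial_s\Gamma=-a$ and $\Gamma_{11}=aA^\top-Aa$. Evaluating the equation and its $s$-derivative there gives $\Gamma_{20}=P'a$ and $\Gamma_{21}=P'\Gamma_{11}-Q'a$. Hence $P=P'$ and $Q=Q'$. The bounds follow from Assumption \ref{A:1}, because $\dot A=D^2V[V,\cdot]$ and $\dot a=Da[V]$.
\end{proof}

Our first algorithm estimates $\Gamma_{ij}$ from one short window of data.

\begin{algo} \label{algo:1}
Local estimation of $\Gamma_{ij}$.
\begin{itemize}
\item \textbf{Input.} The observations in a \emph{window} $I=[t_0-2mh,\,t_0+2mh]$, centered at an observation time $t_0$.
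\item \textbf{Parameters.} An integer $m$, and two multiples $h,\delta$ of $\Delta t$ with $2\delta<h$.
\item \textbf{Output.} Four $d\times d$ matrices $\hat\Gamma_{ij}$.
\item \textbf{Steps.}
\begin{enumerate}
\item For a path $f$, let $\tilde f$ be $f$ minus its interpolating polynomial of degree $2m-1$ at the nodes $t_0\pm h,\ t_0\pm3h,\ \dots,\ t_0\pm(2m-1)h$. Compute $\tilde X$ at the five \emph{central points} $t_0,\ t_0\pm\delta,\ t_0\pm2\delta$.
\item Define the forward and backward differences
\[
D^i_\pm f:=(\pm\delta)^{-i}\sum_{l=0}^i(-1)^{i-l}\binom il f(t_0\pm l\delta),
\]
and the bilinear maps $\cB_{ij}(f,g):=(D_-^if)(D_+^jg)^\top-(D_+^if)(D_-^jg)^\top$.
\item Return $\hat\Gamma_{ij}:=\sigma^{-2}\cB_{ij}(\tilde X,\tilde X)$.
\end{enumerate}
\end{itemize}
\end{algo}

The matrices $\hat\Gamma_{ij}$ have small bias, but they are far too noisy to be inserted into \eqref{eqn:PQ}. The second algorithm uses them only in products in which no window occurs twice.

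\begin{algo} \label{algo:2}
Estimation of the magnitudes of the Lyapunov exponents.
\begin{itemize}
\item \textbf{Input.} $N$ snapshots of duration $T$.
\item \textbf{Parameters.} Integers $n_0,l_0,L$, and those of Algorithm \ref{algo:1}.
\item \textbf{Output.} A function $\hat\Lambda$ on $[0,\infty)$.
\item \textbf{Steps.}
\begin{enumerate}
\item Divide $[0,T]$ into $n_0$ equal cells with left endpoints $t_k$. Treat the $\Gamma_{ij}(t_k)$ and their transposes as noncommuting letters. In \eqref{eqn:PQ}, replace $\Gamma_{10}^{-1}$ by $B^{-1}\sum_{l=0}^{l_0}(I-\Gamma_{10}/B)^l$.
\item Expand $\prod_k\big(I+\frac T{n_0}\cJ_{t_k}\big)$, with later times on the left. Discard the terms with more than $l_0$ factors $\cJ_{t_k}$, and call the result $\cU_0$.
\item For $0\le l\le L$, expand $d^{-1}\tr\big[(\cU_0^\top\cU_0)^l\big]$ as a linear combination of normalized traces of words. Let $q$ be the greatest length of a word.
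\item Place $q$ disjoint windows in each cell. If the $r$-th letter of a word is $\Gamma_{ij}(t_k)$, replace it by the matrix $\hat\Gamma_{ij}$ from the $r$-th window of cell $k$. Treat transposes in the same way. This gives numbers $Z_0,\dots,Z_L$ for each snapshot. Let $\bar Z_l$ be their averages over the snapshots.
\item Let $\sum_l b_l(u)s^l$ be the Bernstein polynomial of degree $L$ of
\[
f_u(s):=\Big(\frac{\log s}{2T}-u\Big)^+\quad\text{on the interval }[e^{-10B^4T},e^{10B^4T}].
\]
Return $\hat\Lambda(u):=\sum_l b_l(u)\bar Z_l$.
\end{enumerate}
\end{itemize}
\end{algo}

The parameters are chosen in the next section. They depend only on $d,B,R,\sigma,\Delta t$, the horizon and the accuracy.

\section{Convergence analysis} \label{sec:cnvrg}

\begin{theorem}[One trajectory] \label{thm:1}
There is an absolute constant $c_*$ with the following property. For all $B\ge2$, $\tau>0$ and $\epsilon\in(0,1)$, there are $T\in\tau\mathbb N$, $\sigma_0>0$ and $C_*<\infty$, depending only on $B,\tau,\epsilon$, for which the statement below holds. Suppose that Assumption \ref{A:1} holds and
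\begin{equation} \label{eqn:regime}
0<\sigma\le\sigma_0\,(dR)^{-c_*},\qquad \Delta t\le\Theta^{-c_*}.
\end{equation}
Cut a trajectory on $[0,NT]$, with any initial state, into $N$ snapshots. Then Algorithm \ref{algo:2}, with suitable parameters, uses at most $N\Theta^{C_*}$ observations and arithmetic operations, and its output satisfies
\[
\cL_{NT}\big(J(NT,0);u\big)-\epsilon\ \le\ \hat\Lambda(u)\ \le\ \frac{\tau}{NT}\sum_{j=1}^{NT/\tau}\cL_\tau\big(J(j\tau,(j-1)\tau);u\big)+\epsilon
\]
for all $u\ge0$, outside an event of probability at most
\[
\Theta^{C_*}/N+\mathbb P\{X_{nT}\notin\cX\text{ for some }0\le n<N\}.
\]
\end{theorem}

\begin{theorem}[Stationary snapshots] \label{thm:2}
Keep the constants of Theor\ref{thm:1}. Suppose that Assumptions \ref{A:1} and \ref{A:2} and condition \eqref{eqn:regime} hold. Apply Algorithm \ref{algo:2} to $N$ independent snapshots of duration $T$ with initial law $\mu$. With probability at least $1-\Theta^{C_*}/N-Ne^{-1/\sigma}$,
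\begin{equation} \label{eqn:main}
\boxed{\ \Lambda_\infty(u)-\epsilon\ \le\ \hat\Lambda(u)\ \le\ \Lambda_\tau(u)+\epsilon\quad\text{for all }u\ge0,\ }
\end{equation}
and
\begin{equation} \label{eqn:entropy}
\cH_\infty-\epsilon\ \le\ \tfrac12\big(\hat\Lambda(0)+\beta\big)\ \le\ \cH_\tau+\epsilon .
\end{equation}
For $N=\lceil\Theta^{C_*+1}\rceil$ the probability is at least $1-2/\Theta$.
\end{theorem}

If the exponents have settled by time $\tau$, in the sense that $\Lambda_\tau\le\Lambda_\infty+\epsilon$, then $\hat\Lambda$ is uniformly within $2\epsilon$ of $\Lambda_\infty$. Every system settles eventually, but we claim no rate uniform over the class.

The rest of this section proves both theorems.

\paragraph{Conventions and parameters} The letter $c$ denotes absolute constants. The letter $C$ denotes constants depending only on $B,\tau,\epsilon$ and on the order $p$ of a moment. The quantities $T,L,l_0,q$ will be constants of the second kind. The notation $O_p(y)$ stands for a random quantity whose $L^p$ norm is at most $Cy$ for every finite $p$. By taking $\sigma_0$ small we make $\Theta$ exceed any prescribed $C$. By also taking $c_*$ large we ensure $\sigma\Theta^{c}\le1$ for each of the finitely many values of $c$ that occur. The Burkholder--Davis--Gundy (BDG) inequality is used in Euclidean and Frobenius norms, where its constants do not depend on the dimension.

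For a window with left endpoint $t_-$, define on $[0,T]^2$
\[
\Sigma^-(t,s):=\int_{t_-}^tM(t,r)a_rM(s,r)^\top dr,\qquad
\Sigma^+(t,s):=\int_{t_-}^sM(t,r)a_rM(s,r)^\top dr .
\]
Then $\Sigma^--\Sigma^+=\Gamma$. We have $\|M(t,s)\|\le e^{BT}$, and the first four time derivatives of $A_t$ and $a_t$ are at most $CR^c$. So there is an absolute $c_1\ge1$ such that $C\Theta^{c_1}$ bounds the derivatives of $\Sigma^\pm$ of order at most four, as well as the Lipschitz constants of $\Gamma_{ij}$ and $\cJ$. We take
\[
m=\lceil\log(1/\sigma)\rceil,\qquad n_0=\lceil\Theta^{c_1+1}\rceil,\qquad h\approx\Theta^{-c_1-3},\qquad\delta\approx\Theta^{-5c_1-17},
\]
where $\approx$ means rounding up to a multiple of $\Delta t$. For large $\Theta$, each cell has room for $q$ disjoint windows, and
\begin{equation} \label{eqn:h}
8R^2m^2h\le e^{-1}.
\end{equation}

\paragraph{Separating noise} We first show that Step 1 of Algorithm \ref{algo:1} removes noiseless orbits without much amplifying anything else.

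\begin{lemma} \label{lem:filter}
Let $|t-t_0|\le h$.
\begin{enumerate}[(i)]
\item The Lagrange basis polynomials of the nodes satisfy $|\ell^{(i)}(t)|\le cmh^{-i}$ for $0\le i\le4$.
\item Every solution $y$ of $\dot y=V(y)$ satisfies $|\tilde y(t)|\le\sigma^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Rescale so that $t_0=0$ and $h=1$. For the node $r=\pm(2l-1)$,
\[
\ell_r(z)=\ell_r(0)\Big(1+\frac zr\Big)\prod_{r'>0,\ r'\ne|r|}\Big(1-\frac{z^2}{r'^2}\Big),
\]
where $r'$ runs over nodes, and
\[
|\ell_r(0)|=\frac{((2m-1)!!)^2}{|r|\,2^{2m-1}(m+l-1)!\,(m-l)!}\le\frac{(2^mm!)^2}{2^{2m-1}m!\,(m-1)!}=2m .
\]
So $|\ell_r|\le cm$ on the complex disc $|z|\le2$, and Cauchy's estimates apply.

(ii) Let $k=2m$. For $j\le k$ we have $\|D^jV\|\le R(Rk)^jj!$. By the chain rule, $|y^{(k)}|$ is then at most the $k$-th derivative at $0$ of the solution of the scalar problem $\dot z=R/(1-Rkz)$, $z(0)=0$. That solution is $(1-\sqrt{1-2R^2kt})/(Rk)$. Hence $|y^{(k)}|\le k!\,(2R^2k)^k$. Apply the interpolation error formula to the component of $y$ along any unit vector. By \eqref{eqn:h},
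\[
|\tilde y(t)|\le(2R^2k)^k(kh)^k\le e^{-2m}\le\sigma^2. \qedhere
\]
\end{proof}

\paragraph{Approximation 1: one window} We shall need to switch the noise off in some windows. So we allow the coefficient $\sigma$ in \eqref{eqn:sde} to be replaced by a deterministic step function of time with values in $[0,\sigma]$, which we call a \emph{schedule}. Gronwall's lemma and BDG give, for every schedule,
\begin{equation} \label{eqn:close}
X_t-x_t=O_p(\sigma\sqrt d),\qquad 0\le t\le T .
\end{equation}
For a window $I$ with left endpoint $t_-$, set
\[
Y_t:=\int_{t_-}^tM(t,r)G(x_r)\,dW_r,\qquad t\in I.
\]
This Gaussian process depends only on the increments of $W$ in $I$.

\begin{lemma} \label{lem:window}
Let $X_0=x\in\cX$, and let the schedule equal $\sigma$ on $I$. At the central points,
\begin{equation} \label{eqn:linearize}
\sigma^{-1}\tilde X=\tilde Y+O_p(\sigma\Theta^c),\qquad \tilde Y=O_p(\Theta^c).
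\end{equation}
Consequently $\hat\Gamma_{ij}=\cB_{ij}(\tilde Y,\tilde Y)+O_p(\sigma\Theta^c)$ and $\hat\Gamma_{ij}=O_p(\Theta^c)$. Moreover,
\begin{equation} \label{eqn:bias}
\big\|\E\,\cB_{ij}(\tilde Y,\tilde Y)-\Gamma_{ij}(t_0)\big\|\le C/\Theta .
\end{equation}
\end{lemma}

\begin{proof}
Let $y$ solve $\dot y=V(y)$ on $I$ with $y(t_-)=X_{t_-}$. Then $y$ also satisfies \eqref{eqn:close}. The remainder $e=X-y-\sigma Y$ vanishes at $t_-$ and solves
\[
de=A_te\,dt+\big[V(X)-V(y)-A_t(X-y)\big]dt+\sigma\big[G(X)-G(x_t)\big]dW .
\]
The first bracket is at most $cR^3(|X-x_t|+|y-x_t|)^2$. The second has Frobenius norm at most $\sqrt d\,R^2|X-x_t|$. Therefore $e_t=O_p(\sigma^2\Theta^c)$, and Lemma \ref{lem:filter} gives \eqref{eqn:linearize}. The statements about $\hat\Gamma_{ij}$ follow because $\cB_{ij}$ has norm at most $c\delta^{-3}$.

The covariance $\Sigma(t,s)=\E\,Y_tY_s^\top$ equals $\Sigma^-(t,s)$ for $t\le s$ and $\Sigma^+(t,s)$ for $t\ge s$. The covariance of $\tilde Y$ is $\Sigma+\Sigma^0$, where
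\[
\Sigma^0(t,s)=-\sum_r\ell_r(t)\Sigma(r,s)-\sum_r\ell_r(s)\Sigma(t,r)+\sum_{r,r'}\ell_r(t)\ell_{r'}(s)\Sigma(r,r')
\]
and the sums run over the nodes. No node lies in $(t_0-h,t_0+h)$. So $\Sigma^0$ is smooth on the square of that interval, including its diagonal. By Lemma \ref{lem:filter}(i), its derivatives of order at most four are bounded by $Cm^4h^{-4}\Theta^{c_1}\le C\Theta^{5c_1+16}$.

The first term of $\cB_{ij}$ involves only pairs of times with $t\le t_0\le s$, and the second only pairs with $s\le t_0\le t$. Thus
\[
\E\,\cB_{ij}(\tilde Y,\tilde Y)=(D_-^i\otimes D_+^j)(\Sigma^-+\Sigma^0)-(D_+^i\otimes D_-^j)(\Sigma^++\Sigma^0).
\]
Each of these two operators averages $\partial_t^i\partial_s^j$ over times within $2\delta$ of $t_0$. Since $i+j\le3$, replacing the averages by the values at $(t_0,t_0)$ costs at most $C\delta\,\Theta^{5c_1+16}\le C/\Theta$. The terms $\Sigma^0$ then cancel, and what remains is $\Gamma_{ij}(t_0)$.
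\end{proof}

\paragraph{Approximation 2: several windows} The noise in one window shifts the state in all later windows. The next lemma shows that this dependence is negligible under \eqref{eqn:regime}, with an exponent $c_*$ that does not grow with the length of a word.

\begin{lemma} \label{lem:product}
Let $X_0=x\in\cX$, and let $I_1,\dots,I_k$ be disjoint windows, in any order, with $k\le q$. Let $\hat\Gamma^{(r)}$ be one of the outputs of Algorithm \ref{algo:1} on $I_r$, or its transpose. Let $\Gamma^{(r)}$ be the corresponding true matrix at the center of $I_r$. Then
\[
\big\|\E\big[\hat\Gamma^{(1)}\cdots\hat\Gamma^{(k)}\big]-\Gamma^{(1)}\cdots\Gamma^{(k)}\big\|\le C/\Theta .
\]
\end{lemma}

\begin{proof}
Use the schedule equal to $\sigma_r\in[0,\sigma]$ on $I_r$ and to $\sigma$ outside the $k$ windows. The solution is smooth in these parameters, and its derivatives solve the differentiated equations \cite{Kunita}. For a nonempty set $S$ of indices, write $\partial_S=\prod_{r\in S}\partial/\partial\sigma_r$. We claim that
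\begin{equation} \label{eqn:mixed}
\partial_SX_t=O_p\big(\Theta^{6|S|-3}\big).
\end{equation}
The process $\partial_SX$ starts at zero and solves a linear SDE. The coefficients of its homogeneous part are bounded by $B$ and by $\sigma\sqrt d\,R^2\le1$. Its source terms are of two kinds.
\begin{itemize}
\item The terms $D^jV[\partial_{S_1}X,\dots,\partial_{S_j}X]\,dt$, and the analogous terms $D^jG[\cdots]\,dW$ multiplied by the schedule. Here $S_1,\dots,S_j$ is a partition of $S$ with $j\ge2$.
\item The terms $1_{I_r}D^jG[\partial_{S_1}X,\dots,\partial_{S_j}X]\,dW$. Here $r\in S$, and $S_1,\dots,S_j$ is a partition of $S\setminus\{r\}$ with $j\ge0$.
\end{itemize}
By induction and H\"older's inequality, these have sizes $O_p(\Theta^{j+1+6|S|-3j})$ and $O_p(\Theta^{j+1+6(|S|-1)-3j})$. Both exponents are at most $6|S|-3$. Gronwall's lemma and BDG now give \eqref{eqn:mixed}.

Let $X^S$ be the solution with $\sigma_r=\sigma$ for $r\in S$ and $\sigma_r=0$ for $r\notin S$. For $r\notin S$, define at the central points of $I_r$
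\[
\xi_{r,S}:=\sigma^{-1}\sum_{S'\subset S}(-1)^{|S\setminus S'|}\,\widetilde{X^{S'\cup\{r\}}}.
\]
By inclusion--exclusion, $\sigma^{-1}\tilde X=\sum_S\xi_{r,S}$ at these points. The variable $\xi_{r,S}$ does not depend on the noise in $I_{r'}$ unless $r'\in S\cup\{r\}$. We have
\begin{equation} \label{eqn:xi}
\xi_{r,S}=O_p\big(\Theta^c(\sqrt\sigma\,\Theta^c)^{|S|}\big).
\end{equation}
For $S=\emptyset$ this is \eqref{eqn:linearize}. For $|S|=1$ it also follows from \eqref{eqn:linearize}, because the two copies of $\tilde Y$ cancel. For $|S|\ge2$, the alternating sum is the integral of $\partial_S\tilde X$ over a cube of side $\sigma$. Then \eqref{eqn:xi} follows from \eqref{eqn:mixed}, Lemma \ref{lem:filter}(i) and $\sigma^{|S|-1}\le\sigma^{|S|/2}$.

Expand the product of the $\hat\Gamma^{(r)}$ by bilinearity. There are at most $C$ terms. In each of them, the $r$-th factor is some $\cB_{ij}(\xi_{r,S_r},\xi_{r,S'_r})$ or its transpose. Let $w=\sum_r(|S_r|+|S_r'|)$ be the weight of the term. Call an index $r$ \emph{free} if $S_r=S_r'=\emptyset$ and $r$ belongs to none of the other sets. At most $2w$ indices are not free.

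Condition on all the increments of $W$ outside the free windows. The factors that are not free become fixed, and the free factors become independent. By Lemma \ref{lem:window}, the conditional mean of a free factor is $\Gamma^{(r)}+O_p(1/\Theta)$, which is $O_p(1)$. Hence the unique term of weight zero has mean within $C/\Theta$ of $\Gamma^{(1)}\cdots\Gamma^{(k)}$. By \eqref{eqn:xi} and H\"older's inequality, the mean of a term of weight $w\ge1$ has norm at most
\[
C\,\Theta^{2cw}(\sqrt\sigma\,\Theta^c)^w\le C/\Theta. \qedhere
\]
\end{proof}

\paragraph{Approximation 3: the horizon} For $x\in\cX$, the target of a single snapshot is
\[
F(x;u):=\frac1d\tr f_u(\cU^\top\cU)=\frac1d\sum_{i=1}^{2d}\Big(\frac{\log s_i(\cU)}T-u\Big)^+ .
\]
We compare it with \eqref{eqn:def:L}. For an invertible matrix $Z$ of any size and $w\ge0$, put
\[
\psi_w(Z):=\sum_i(\log s_i(Z)-w)^+=\max_{k\ge0}\big(\log\|\wedge^kZ\|-kw\big).
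\]
The second formula shows that $\psi_{w+w'}(ZZ')\le\psi_w(Z)+\psi_{w'}(Z')$. Note that
\[
F(x;u)=\frac{\psi_{uT}(\cU)}{dT},\qquad \cL_t(J;u)=\frac{\psi_{ut}(J\oplus J^{-\top})}{dt}.
\]
In particular $t\cL_t$ is subadditive along products.

\begin{lemma} \label{lem:horizon}
There is $T\in\tau\mathbb N$, depending only on $B,\tau,\epsilon$, such that for all $x\in\cX$ and $u\ge0$,
\[
\cL_T(M(T,0);u)-\frac\epsilon4\ \le\ F(x;u)\ \le\ \frac\tau T\sum_{j=1}^{T/\tau}\cL_\tau\big(M(j\tau,(j-1)\tau);u\big)+\frac\epsilon4 .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:jacobi}, replacing $\cU$ by $\cM(T,0)$ changes $\psi_{uT}$ by at most $4d\log(3B^2)$. Let $\cM_z$ be $\cM$ with its upper right block multiplied by $z$. For $z\ne0$ it is the conjugate of $\cM$ by $zI\oplus I$.

The matrix $\wedge^k\cM_z$ is a polynomial in $z$. On the unit circle its norm equals $\|\wedge^k\cM\|$. By the mean value property, $\|\wedge^k\cM_0\|\le\|\wedge^k\cM\|$. Since $\cM_0=M\oplus M^{-\top}$, this gives the lower bound when $T$ is large.

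For the upper bound take $0<z<1$. On an interval of length $\tau$,
\[
\cM_z=(M\oplus M^{-\top})\begin{pmatrix}I&zM^{-1}\Gamma\\0&I\end{pmatrix},\qquad\|M^{-1}\Gamma\|\le B\tau e^{2B\tau}.
\]
The last factor has $\psi_0\le2dzB\tau e^{2B\tau}$. Write $\cM_z(T,0)$ as a product over $T/\tau$ such intervals, and undo the conjugation at a cost of $d\log(1/z)$. This gives the upper bound with the error
\[
2zBe^{2B\tau}+\frac{\log(1/z)+4\log(3B^2)}T .
\]
Choose $z$ small and then $T$ large.
\end{proof}

We fix this $T$. Next we pass from the noiseless orbit to the noisy one. For every initial state $x\in\R^d$, and $0\le s<t\le T$ with $t-s\ge\tau$,
\begin{equation} \label{eqn:JM}
\sup_u\big|\cL_{t-s}(J(t,s);u)-\cL_{t-s}(M(t,s);u)\big|=O_p(\sigma\Theta^c).
\end{equation}
To see this, let $G_l$ be the columns of $G$. With all coefficients evaluated at $X_t$,
\begin{align*}
dJ&=DV\,J\,dt+\sigma\sum_lDG_l\,J\,dW^l,\\
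dJ^{-1}&=-J^{-1}\Big(DV-\sigma^2\sum_l(DG_l)^2\Big)dt-\sigma\sum_lJ^{-1}DG_l\,dW^l .
\end{align*}
Gronwall's lemma, BDG and \eqref{eqn:close} give $J^{\pm1}-M^{\pm1}=O_p(\sigma\Theta^c)$. Then \eqref{eqn:JM} follows from
\[
|\log s_i(J)-\log s_i(M)|\le\|M^{-1}\|\,\|J-M\|+\|M\|\,\|J^{-1}-M^{-1}\|.
\]

\paragraph{Approximation 4: polynomials} By Lemma \ref{lem:jacobi}, the spectrum of $\cU^\top\cU$ lies in the interval used in Step 5. The functions $f_u$ are uniformly bounded and uniformly Lipschitz there. So we can fix $L$ such that
\[
\Big|F(x;u)-\sum_lb_l(u)\,\mathsf m_l(x)\Big|\le\frac\epsilon8,\qquad
\mathsf m_l(x):=\frac1d\tr\big[(\cU^\top\cU)^l\big],
\]
for all $u\ge0$ and $x\in\cX$. The coefficients $b_l(u)$ are bounded uniformly in $u$. Fix $\epsilon'>0$ such that $2\epsilon'\sum_l|b_l(u)|\le\epsilon/8$ for all $u$.

Evaluate $\cU_0$ at the true matrices $\Gamma_{ij}(t_k)$. It differs from $\cU$ for three reasons.
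\begin{itemize}
\item The Euler product has error at most $C\Theta^{c_1}/n_0\le C/\Theta$.
\item The truncated series for $a^{-1}$ has norm at most $B$ and error at most $B(1-B^{-2})^{l_0+1}$.
\item The discarded terms have total norm at most $\sum_{l>l_0}(B'T)^l/l!$, where $B'$ depends only on $B$.
\end{itemize}
Hence we can fix $l_0$ so that, for large $\Theta$, the expressions in Step 3 are within $\epsilon'/2$ of $\mathsf m_l(x)$. The word length $q$ is now bounded in terms of $L$ and $l_0$. There are at most $Cn_0^q$ words, which gives the bound on the running time. Since $\binom{n_0}l(T/n_0)^l\le T^l/l!$, the absolute values of their coefficients sum to at most $C$.

Moving a letter from $t_k$ to the center of its window changes it by at most $C/\Theta$. The letters of one word use disjoint windows. Lemmas \ref{lem:window} and \ref{lem:product} therefore give, for large $\Theta$ and every initial state $x\in\cX$,
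\begin{equation} \label{eqn:Z}
|\E_xZ_l-\mathsf m_l(x)|\le\epsilon',\qquad\E_xZ_l^2\le\Theta^C .
\end{equation}

\paragraph{Proof of Theorem \ref{thm:1}} Let $x^n=X_{(n-1)T}$ be the initial state of the $n$-th snapshot, and let $Z_l^n$ be its statistics. By the Markov property, the variables $1_\cX(x^n)(Z_l^n-\E_{x^n}Z_l)$ are martingale differences. By \eqref{eqn:Z} and Chebyshev's inequality, their averages are at most $\epsilon'$ in absolute value for all $l\le L$, outside an event of probability $\Theta^C/N$. If moreover all $x^n$ lie in $\cX$, then
\[
\sup_u\Big|\hat\Lambda(u)-\frac1N\sum_nF(x^n;u)\Big|\le\frac\epsilon4 .
\]
Apply Lemma \ref{lem:horizon} to each snapshot, and replace $M$ by $J$ using \eqref{eqn:JM}. The replacement errors have conditional means at most $\epsilon/4$ and conditional second moments at most $1$. By the same martingale argument, their average is at most $\epsilon/2$ outside an event of probability $C/N$. This proves the upper bound. The lower bound follows in the same way, because subadditivity gives
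\[
\frac1N\sum_n\cL_T\big(J(nT,(n-1)T);u\big)\ge\cL_{NT}\big(J(NT,0);u\big). \tag*{$\square$}
\]

\paragraph{Proof of Theorem \ref{thm:2}} All initial states lie in $\cX$ outside an event of probability $Ne^{-1/\sigma}$. The variables $1_\cX(x^n)Z_l^n$ are independent and identically distributed. By \eqref{eqn:Z} and Chebyshev's inequality, outside a further event of probability $\Theta^C/N$, the function $\hat\Lambda$ is uniformly within $\epsilon/4$ of $\int_\cX F(x;\cdot)\,d\mu$.

Now integrate Lemma \ref{lem:horizon} over $\cX$. Since $0\le\cL_t(M;u)\le B$, extending the integrals of the two outer terms to $\R^d$ costs at most $Be^{-1/\sigma}$. By \eqref{eqn:JM} and stationarity,
\[
\Lambda_T(u)-\frac\epsilon2\le\int_\cX F(x;u)\,d\mu\le\Lambda_\tau(u)+\frac\epsilon2 .
\]
As $\Lambda_T\ge\Lambda_\infty$, this proves \eqref{eqn:main}.

The identity $2y^+=|y|+y$ and It\^o's formula for $\log\det J$ give, for every $t\le\infty$,
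\[
2\cH_t=\Lambda_t(0)+\beta-\frac{\sigma^2}{2d}\int\sum_l\tr\big[(DG_l)^2\big]d\mu .
\]
The last term is at most $\sigma^2dR^4\le\epsilon$ in absolute value, which proves \eqref{eqn:entropy}. The final statement holds because $1/\sigma\ge\Theta$ and $\Theta$ is large. \hfill$\square$

\section{Examples} \label{sec:examples}

\begin{enumerate}
\item \textbf{A linear equation.} For $dX=\lambda X\,dt+\sigma\,dW$ on the line,
\[
\Gamma(t,s)=\frac{\sinh\lambda(t-s)}\lambda,\qquad P=0,\qquad Q=\lambda^2 .
\]
The local information is thus $\lambda^2$, and the sign of $\lambda$ is lost.

\item \textbf{Lorenz 96.} Let $V(x)_i=(x_{i+1}-x_{i-2})x_{i-1}-x_i+f$ and $G=I$, with $d\ge4$. Replace each coordinate on the right by its image under a bounded Gevrey function which is the identity on $[-r,r]$. Each component then involves four coordinates, and each coordinate enters four components. So the modified system satisfies Assumption \ref{A:1} with $\cX=\R^d$, with $B$ depending only on $r$ and $f$, and with $R=O(\sqrt d)$.

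The two systems have the same trajectory and the same $J$ as long as the trajectory stays in $(-r,r)^d$. On that event, which can be checked from the data, Theorem \ref{thm:1} applies to the original system. Since $\operatorname{div}V=-d$, the number $(\hat\Lambda(0)-1)/2$ obeys the corresponding bracket for the sum of the positive exponents per coordinate. We do not prove that $r$ can be taken independent of $d$. The algorithm makes no use of the form of the equations, and the guarantee is unchanged by an unknown rotation of the coordinates.

\item \textbf{Uniformly damped oscillators.} Consider $\ddot y=-\nabla U(y)-\gamma\dot y+f$, with known $\gamma>0$ and additive noise in both positions and velocities. Here $e^{\gamma t/2}J(t,0)$ is symplectic, so the exponents at every horizon come in pairs with sum $-\gamma$ \cite{Dressler}. Put $\phi(v)=d^{-1}\sum_i(t^{-1}\log s_i(J)-v)^+$. Then $\cL_t(J;u)=\phi(u)+\phi(u-\gamma)$, and therefore
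\[
\phi(v)=\sum_{k\ge1}(-1)^{k-1}\cL_t(J;v+k\gamma),\qquad v\ge-\gamma .
\]
The sum is finite. For these systems the magnitudes determine the whole signed spectrum.
\end{enumerate}

\section{Signs} \label{sec:signs}

The first example suggests that signs cannot be read from short pieces of a path. We now prove that no method can recover them in general, and that the noise in Theorem \ref{thm:2} is necessary.

\begin{theorem}[Exponential lower bounds] \label{thm:3}
There are absolute constants $B_0,\tau_0,c_0>0$ with the following property. Fix $T>0$, let $d$ be large enough in terms of $T$, and let $0\le\sigma\le1/d$. There are two families $\cF_+$ and $\cF_0$ of triples $(V,G,\mu)$ satisfying Assumptions \ref{A:1} and \ref{A:2} with $B=B_0$ and $R=d$, with $\mu$ supported in the ball of radius $d^2$, such that:
\begin{enumerate}[(i)]
\item $\cH_\infty\ge2c_0$ on $\cF_+$, and $\cH_{\tau_0}\le c_0$ on $\cF_0$.
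\item Every test between the families that uses $N\le e^{c_0d}$ independent stationary snapshots of duration $T$, even observed continuously, errs with probability at least $1/3$ on some member.
\item If $\sigma>0$, the values of $\beta$ on $\cF_+$ exceed those on $\cF_0$ by at least $c_0$. If $\sigma=0$, then $\beta$ has one common value on both families, and each $\mu$ is carried by attractors.
\end{enumerate}
\end{theorem}

In particular, for $\sigma>0$ even the mean of the normalized trace of $DV$ needs exponentially many snapshots. So Theorem \ref{thm:2} could not have been obtained by first estimating $DV$. The measures in Theorem \ref{thm:3} are not ergodic, which Assumption \ref{A:2} allows.

The proof builds a stable cycle that imitates a noisy chaotic flow. It is obtained by stabilizing a chaotic orbit, as in \cite{OGY}, with a feedback chosen so that the noise does not reveal the change. In this section ``uniformly smooth'' means that the $j$-th derivatives are at most $c^{j+1}(j!)^2$, with $c$ absolute. This class contains cutoff functions and is stable under products, composition and inversion of uniformly nondegenerate diffeomorphisms.

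\paragraph{A chaotic system} Let $K=\operatorname{diag}(1,-1)$ and $\kappa=\log\frac{3+\sqrt5}2$. Let $\mathcal Z$ be the lattice $\mathbb Z^2$, written in an orthonormal eigenbasis of $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. Then $e^{\kappa K}\mathcal Z=\mathcal Z$. Consider the compact manifolds
\[
\cN_k:=\big\{(\theta,\eta):\ \theta\in\R/k\kappa\mathbb Z,\ \eta\in\R^2/e^{\theta K}\mathcal Z\big\}.
\]
They cover $\cN_1$ and share its local geometry. Fix an integer $k$ with $k\kappa>2T+8$. The vector fields
\[
E_0=\partial_\theta+\eta_1\partial_1-\eta_2\partial_2,\qquad E_1=\partial_1,\qquad E_2=\partial_2
\]
form a frame on $\cN_k$ and preserve the volume $d\theta\,d\eta$. The chaotic system is
\begin{equation} \label{eqn:chaotic}
d\theta=dt+\sigma\,d\omega^0,\qquad d\eta=K\eta\circ d\theta+\sigma\,d(\omega^1,\omega^2),
\end{equation}
where $\omega$ is a Brownian motion and $\circ$ denotes Stratonovich integration. Its generator is $\mathcal A=E_0+\frac{\sigma^2}2\sum_iE_i^2$, and normalized volume is stationary. The derivative of its flow stretches $E_1$ by $e^{\theta_t-\theta_0}$, so one of its Lyapunov exponents equals $1$.

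\paragraph{A stable system} Let $\sigma>0$, and work first on the covering space $\R\times\R^2$. Put
\[
\alpha=\sigma^{-2}+\tfrac12,\qquad w_i=\frac{\eta_i^2}{1+\eta_i^2},\qquad\varphi=e^\theta\rho(\eta_1),
\]
where $\rho(r)$ is the probability density proportional to $(1+r^2)^{-\alpha}$. The function $\varphi$ is the classical Poisson kernel of hyperbolic Brownian motion with drift. Differentiation gives
\[
E_0\varphi=(1-2\alpha w_1)\varphi,\qquad\sum_iE_i^2\varphi=(1-2\alpha)(1-2\alpha w_1)\varphi,
\]
so that $\mathcal A\varphi=0$. The Doob transform of $\mathcal A$ by $\varphi$ is
\begin{align}
\mathcal A^\varphi&=\mathcal A+\sigma^2\sum_i(E_i\log\varphi)E_i \notag\\
&=\frac{\sigma^2}2\sum_iE_i^2+(1+\sigma^2-2\sigma^2\alpha w_1)(\partial_\theta-\eta_2\partial_2)-\eta_1\partial_1 . \label{eqn:doob}
\end{align}
Set
\[
U=\log(1+\eta_1^2)+\log(1+\eta_2^2),\quad\pi=e^{-\alpha U},\quad b=1+\sigma^2-\sigma^2\alpha(w_1+w_2),\quad g=\eta_1\eta_2 .
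\]
Comparing the coefficients of $\partial_\theta$, $\partial_1$ and $\partial_2$ shows that
\begin{equation} \label{eqn:gibbs}
\mathcal A^\varphi=\frac{\sigma^2}2\sum_i\big(E_i^2+(E_i\log\pi)E_i\big)+b\,\partial_\theta+\frac{\sigma^2}{2\pi}\big(\partial_2(g\pi)\,\partial_1-\partial_1(g\pi)\,\partial_2\big).
\end{equation}

Choose an absolute $r_0>0$ such that the disc $|\eta|\le3r_0$ embeds in every fiber of $\cN_k$. Let $\chi_0(\eta)\in[0,1]$ be a uniformly smooth cutoff, equal to $1$ for $|\eta|\le r_0$ and to $0$ for $|\eta|\ge2r_0$. In \eqref{eqn:gibbs}, replace $U$, $b$ and $g$ by $\chi_0U+1-\chi_0$, $\chi_0b$ and $\chi_0g$. The result is the generator of an SDE on $\cN_k$ with noise fields $\sigma E_i$. We call it the stable system.

The modified $\pi$ is, after normalization, a stationary density. Indeed, the first part of \eqref{eqn:gibbs} is symmetric with respect to $\pi$, and the other two vector fields become divergence free when multiplied by $\pi$. Since $\sigma^2\alpha=1+\sigma^2/2$, the coefficients are uniformly smooth and extend to $\sigma=0$. By \eqref{eqn:doob}, at $\sigma=0$ the circle $\eta=0$ is an attracting cycle, along which the flow has derivative $\operatorname{diag}(1,e^{-t},e^{-t})$. For $\sigma=0$ we use the uniform measure on this cycle, which is the limit of the stationary measures.

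\paragraph{Random shifts} Choose two antipodal arcs of length one in the $\theta$-circle. For $j=1,2$, define a random section $\gamma_j$ of $\cN_k$ as follows. Outside the $j$-th arc it is an orbit of $E_0$ through a uniformly distributed point of a fiber. Inside the arc it interpolates between the continuations of its two ends. The fibers have bounded diameter, so the interpolation can be made uniformly smooth. Take $\gamma_1$ and $\gamma_2$ independent, and define the diffeomorphism
\[
\mathcal T(\theta,\eta):=\big(\theta,\ \eta+\gamma_1(\theta)+\gamma_2(\theta)\big).
\]

\begin{lemma} \label{lem:mimic}
Apply an independent $\mathcal T$ to a stationary path on $[0,T]$. The laws so obtained from the chaotic and the stable system are at total variation distance at most $C_Te^{-c_T/\sigma^2}$, where $C_T,c_T>0$ depend only on $T$. They are equal if $\sigma=0$.
\end{lemma}

\begin{proof}
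Let $\sigma>0$, and call a probability negligible if it obeys a bound of the stated form. Consider the $\mathcal A^\varphi$-process with $\theta_0$ uniform and $\eta_0$ independent of it, with density $\rho\otimes\rho$. This initial density is proportional to the stationary density of the stable system on $|\eta|\le r_0$. Both give negligible mass to the complement of any fixed neighborhood of $\eta=0$. On $|\eta|\le r_0$ the two generators agree, the It\^o drift of $\eta$ is $O(|\eta|)$, and the noise coefficient is $O(\sigma)$. By Gronwall's lemma and the exponential martingale inequality, leaving this disc before time $T$ has negligible probability. So we may replace the stable system by the $\mathcal A^\varphi$-process.

The functions $E_i\log\varphi$ are bounded. By Girsanov's theorem, the $\mathcal A^\varphi$-process solves \eqref{eqn:chaotic} with a driving path $\omega$ whose density with respect to Wiener measure, given the initial state, is $\varphi(\theta_T,\eta_T)/\varphi(\theta_0,\eta_0)$. If the first coordinate of $\eta_0$ is $r$, then that of $\eta_T$ is $e^{\theta_T-\theta_0}r+r'$. Here $\theta_T-\theta_0$ and $r'$ depend only on $\omega$. Averaging the density over $r\sim\rho$ gives
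\[
\int e^{\theta_T-\theta_0}\rho\big(e^{\theta_T-\theta_0}r+r'\big)\,dr=1 .
\]
Thus in both systems $\omega$ is a Brownian motion independent of $\theta_0$. They differ only in the conditional law of $\eta_0$ given $(\theta_0,\omega)$.

Up to a negligible event, $\theta_t$ stays in $[\theta_0-1,\theta_0+T+1]$. This interval misses one of the two arcs, say the first. On it, $\gamma_1(\theta)=e^{(\theta-\theta_0)K}\zeta$, where $\zeta$ is uniform on the fiber over $\theta_0$ and conditionally independent of everything else. Adding $\gamma_1$ to the path produces the solution of \eqref{eqn:chaotic} with the same $\omega$ and the initial point $(\theta_0,\eta_0+\zeta)$. Given $(\theta_0,\omega)$, the point $\eta_0+\zeta$ is uniform in both systems. So the two laws agree after adding $\gamma_1$, up to a negligible error, and adding the independent $\gamma_2$ preserves this.

For $\sigma=0$ the last paragraph applies directly, with no exceptional event.
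\end{proof}

\paragraph{Embedding} We next place both systems in a Euclidean space of fixed dimension. The manifold $\cN_1$ is compact, analytic and parallelizable. So it has an analytic embedding with trivial normal bundle. A tubular neighborhood gives an open embedding $\iota:\cN_1\times(-1,1)^{p-5}\to\R^{p-2}$ for an absolute integer $p$, and we take the tube thin enough that $\iota$ extends past its boundary. For $\nu'\in(-1,1)^2$, the map
\[
(\theta,\eta,\nu,\nu')\mapsto\Big(\iota(\theta\bmod\kappa,\eta,\nu),\ \ k\big(\cos\tfrac{2\pi\theta}{k\kappa},\sin\tfrac{2\pi\theta}{k\kappa}\big)+\nu'\Big)
\]
is an open embedding of $\cN_k\times(-1,1)^{p-3}$ in $\R^p$. It is injective because different lifts of $\theta$ give points at distance at least $4$ on the circle. Its derivative and the derivative of its inverse are uniformly smooth, with constants independent of $k$.

Let $\chi$ be a uniformly smooth cutoff with values in $[0,1]$, equal to $1$ on $[-\frac14,\frac14]$ and supported in $[-\frac12,\frac12]$. An \emph{auxiliary coordinate} is an independent stationary solution of
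\[
d\nu=-\nu\,dt+\sigma\chi(\nu)\,dW
\]
in $[-\frac12,\frac12]$. By It\^o's formula, its even moments are at most those of a centered Gaussian of variance $\sigma^2/2$. Hence
\begin{equation} \label{eqn:aux}
\mathbb P\{|\nu|>\tfrac14\}\le\sqrt2\,e^{-1/(32\sigma^2)}.
\end{equation}

A \emph{block} is the following SDE on $\R^p$. Take the chaotic or the stable system and transport it by a realization of $\mathcal T$. Add $p-3$ auxiliary coordinates, and transport the result by the embedding. Finally, cut off its It\^o coefficients in the region where some auxiliary coordinate exceeds $3/4$ in absolute value. All blocks are uniformly smooth.

\paragraph{Proof of Theorem \ref{thm:3}} Let $n=\lfloor d/(p+1)\rfloor$. The state consists of a label $z\in\R^n$, of $n$ blocks, and of at most $p$ remaining coordinates, which we make auxiliary. Each $z_i$ behaves as an auxiliary coordinate centered at $2n$ when it is near $2n$, and likewise near $-2n$. The coefficients of these scalar equations are cut off as above.

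For every $w\in\{-2n,2n\}^n$ choose $n$ blocks. Multiply their coefficients by $\chi(|z-w|^2/n^2)$ and sum over $w$. These cutoffs have disjoint supports. The family $\cF_+$ uses chaotic blocks throughout, and $\cF_0$ uses stable blocks throughout. In each family the shifts $\mathcal T$ of the $n2^n$ blocks are arbitrary. To sample from $\mu$, pick $w$ uniformly, and then draw all the components independently from their stationary laws. Near the support of $\mu$ the system is a direct product, so $\mu$ is stationary. Its support lies in the ball of radius $d^2$ when $d$ is large.

We check the assumptions. Let $\cX$ be the set where every block lies in its tube and all auxiliary coordinates, including the label, are within $1/4$ of their centers. It is forward invariant, because the inward speed on its boundary is $1/4$ up to an It\^o correction of order $\sigma^2$. On $\cX$ the system is a product of uniformly smooth and uniformly elliptic factors, which gives Assumption \ref{A:1}(ii). On $\R^d$, the matrix $G$ is block diagonal. So is $DV$, apart from the derivative of the label cutoff, which contributes $O(\sqrt n/n)$. This gives Assumption \ref{A:1}(i). The $j$-th derivatives are at most $c^{j+1}\sqrt d\,(j!)^2$, so we may take $R=d$. Assumption \ref{A:2} follows from \eqref{eqn:aux} and $\sigma\le1/d$.

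On $\cF_+$ there are $n$ exponents equal to $1$. So $\cH_\infty\ge n/d\ge2c_0$ for a small absolute $c_0$. For a stable block at $\sigma=0$, the derivative of the flow along the cycle is bounded by an absolute constant at all positive times. At a fixed horizon, the expected logarithms of the singular values converge as $\sigma\to0$, uniformly over the shifts. Hence $\cH_{\tau_0}\le c/\tau_0$ on $\cF_0$ for large $d$. Taking $\tau_0=c/c_0$ proves (i).

For (ii), draw all the shifts independently at random. The labels $w$ of the $N$ snapshots are distinct outside an event of probability $N^22^{-n}$. When they are distinct, the $Nn$ observed block paths have independent shifts. The labels and the auxiliary coordinates have the same law in both families. By Lemma \ref{lem:mimic}, the two averaged laws of the data are at total variation distance at most
\[
N^22^{-n}+Nn\,C_Te^{-c_Td^2}.
\]
For small $c_0$ and large $d$ this is below $1/3$. The two averaged error probabilities of any test then sum to at least $2/3$, which proves (ii).

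As $\sigma\to0$, the mean divergence of a block tends to the sum of its noiseless exponents, uniformly over the shifts. This sum is $-(p-3)$ for a chaotic block and $-(p-1)$ for a stable one. That proves (iii) for $\sigma>0$. For $\sigma=0$, raise the contraction rate of the auxiliary coordinates in each chaotic block from $1$ to $1+2/(p-3)$. These coordinates vanish identically in the data, so (i) and (ii) are unaffected, and the mean divergences become equal. In both families $\mu$ is carried by $2^n$ attracting invariant manifolds. \hfill$\square$

\section{Conclusions} \label{sec:conclus}

For the smooth, weakly noisy and finely sampled systems considered here, the distribution of the magnitudes of the Lyapunov exponents can be estimated at a fixed horizon and accuracy from polynomially many observations. In the same class, the signs of the exponents and the derivative of the drift require exponentially many snapshots. One known number, the mean divergence, is enough to pass from the magnitudes to the sum of the positive exponents.

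\paragraph{Choice of parameters} The degree $C_*$ produced by our proof grows very quickly with $B$, $\tau$ and $1/\epsilon$. The theorems show what information the data contain, and Algorithm \ref{algo:2} is not proposed as a practical method in its present form. We do not know the optimal degree, or the largest noise level at which the result persists.

\paragraph{Choice of noise} We need exact observations of the full state, and noise that acts in every direction. The diffusion $G=\operatorname{diag}(V)$ used in the experiments of \cite{Das} degenerates wherever a component of the drift vanishes, and is not covered. Degenerate noise, partial observation and measurement error remain open.

\paragraph{The extreme exponents} An average over the spectrum does not see a few exceptional exponents. Whether the largest magnitude can be estimated from polynomially many snapshots is not settled by our results.

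\end{document}
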